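\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{\Large\bf Sharp Thresholds for Truncated $q$-Norm Minimization and the Limit Shape of the Gaussian Null Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We determine how many measurements truncated minimization $\min_x\|x_T\|_q$, $0<q\le1$, needs in order to recover every signal with $\|x_T\|_0\le k$, for every set $T$ that omits $s$ of the $n$ indices. For Gaussian matrices with $k\to\infty$, $k=o(n)$ and $s=O(k)$, we find the exact limits of both constants in the truncated sparse approximation property of Chen and Li. This gives an explicit sharp threshold $C_*(q,s/k)\,k\log(n/k)$. The case $s=0$ gives the exact threshold for uniform recovery by $l_q$ minimization, and shows that the Donoho--Tanner constant $2e$ is sharp with probability tending to one. The method also yields a variational formula that decides which sequences of magnitudes occur, asymptotically, in the null space of a Gaussian matrix. Finally, for all $k$ and $s$ we find the optimal order of the number of measurements over all matrices. It can be smaller by a factor of order $\log n$ than the restricted isometry property requires.

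\section{Introduction}\label{s1}

In dynamic imaging, and in algorithms that refine a reconstruction in stages, a sparse signal often comes with a guess at its support. One observes
\begin{align}\label{model}
b=Ax+z,\qquad \|z\|_2\le\eta,
\end{align}
where $A\in\R^{m\times n}$, and one is given a set $T^c$ of $s$ indices believed to carry large entries of $x$. Truncated $l_q$ minimization leaves these entries unpenalized:
\begin{align}\label{trunc}
\min_{y\in\R^n}\|y_T\|_q^q\quad\text{subject to}\quad\|Ay-b\|_2\le\eta,\qquad 0<q\le1.
\end{align}
For $q=1$ this is the modified compressed sensing of Vaswani and Lu \cite{VL}. It is also the basic step of the iterative support detection method of Wang and Yin \cite{WY}, whose purpose is to use fewer measurements than basis pursuit.

In that method $T$ is computed from $A$ and $b$, so one wants a guarantee for all $T$ at once. We say that $A$ has \emph{uniform $(k,s)$-recovery} if, when $\eta=0$, the signal $x$ is the unique solution of (\ref{trunc}) whenever $|T^c|=s$ and $\|x_T\|_0\le k$. Wang and Yin introduced the truncated null space property for this purpose. Chen and Li \cite{CL} introduced its robust form, the truncated sparse approximation property, and showed that it gives stable recovery. For $q=1$ they derived it from the restricted isometry condition $\delta_{t(k+s)}<\sqrt{(t-1)/t}$. This condition charges as much for an index of $T^c$ as for an undetected nonzero entry, so it cannot exhibit any saving from truncation. This leads to our first question.

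\begin{question}\label{q1}
How many measurements does uniform $(k,s)$-recovery need, and what are the best constants in the truncated sparse approximation property?
\end{question}

Even for $s=0$ and Gaussian $A$, the answers known to us are partial. For $q=1$ and sublinear sparsity, Donoho \cite{Do} and Donoho and Tanner \cite{DT} showed that $(2e+o(1))k\log(n/k)$ measurements suffice. Their converse concerns the expected number of faces lost by a projected cross-polytope, which does not show that failure is likely. For $q<1$, Chartrand and Staneva \cite{CS} obtained the order $k+qk\log(n/k)$, and Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} showed that this order is necessary. Bounds on the threshold appear in \cite{WXT,St}. For $s>0$, sufficient conditions are given in \cite{VL,WY,FMSY,MS,CL}.

We answer Question \ref{q1} with the exact leading constant. Put
\begin{align}\label{notation}
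\psi(y)=y-1-\log y,\qquad
\kappa_q=\frac q2\sup_{0<\alpha<2}\alpha^{1-q}(2-\alpha)=\frac{q}{2-q}\Big(\frac{2-2q}{2-q}\Big)^{1-q},
\end{align}
so that $\kappa_1=1$. For $u>0$, let $\lambda(u)$ be the root of $\psi(\lambda)=u$ in $(0,1)$. If $k\to\infty$, $k/n\to0$ and $s/k\to\varrho<\infty$, then the Gaussian threshold is
\begin{align}\label{threshold}
m\sim\frac{2}{u}\,k\log\frac nk,\qquad\text{where}\qquad
\kappa_q^{2/q}\,u^{2/q-1}=\lambda(u)\,e^{-\varrho u}.
\end{align}

The truncated null space property, like most null space conditions, involves only the sorted magnitudes of null vectors. So there is a more basic question behind Question \ref{q1}.

\begin{question}\label{q2}
Which sequences of sorted magnitudes occur in the null space of a Gaussian matrix?
\end{question}

We answer it at the scale of $m/\log(n/m)$ coordinates, which is the scale of sparse recovery. A nonincreasing profile $v$ occurs in the limit if and only if
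\begin{align*}
\int_0^\infty\frac{v(t)^2}{1+\int_t^\infty v^2/\mu}\,dt\le\int_0^\infty\mu(t)\,dt
\end{align*}
for every positive nonincreasing function $\mu$.

Several of our tools come from elsewhere. Imposing a first moment bound on every subfamily of blocks is the principle behind Derrida's generalized random energy model \cite{De} and the multivariate covering lemma of information theory \cite[Chapter 8]{EK}. Our variational formula resembles that of Crisanti and Sommers \cite{CrS}. Gamarnik and Zadik \cite{GZ} used the second moment method for sparse regression, and the idea of strengthening a second moment bound by concentration is due to Frieze \cite{Fr}. Our greedy construction is a variant of the encoder of Venkataramanan, Sarkar and Tatikonda \cite{VST}.

Section \ref{s2} determines the best constants and proves (\ref{threshold}). Section \ref{s3} answers Question \ref{q2}, treats arbitrary matrices, and compares the results with the restricted isometry property. Section \ref{s4} discusses the scope of the results.

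\section{Truncated Sparse Approximation Property and Sharp Thresholds}\label{s2}

In this section we recall the property, state its exact Gaussian constants, and prove the statement. We write $x_{[j]}$ for the vector that keeps $j$ largest entries of $x$ in magnitude, and $\sigma_j(x)_q=\|x-x_{[j]}\|_q$.

\subsection{Main Results}

\begin{definition}[\cite{CL}]
Let $0<q\le r$. The matrix $A$ has the $(n-s)$-truncated $(l_r,l_q)$-$l_2$ sparse approximation property of order $k$ with constants $D$ and $\beta$ if
\begin{align*}
\|(x_T)_{[k]}\|_r^q\le D\|Ax\|_2^q+\beta k^{q/r-1}\sigma_k(x_T)_q^q
\end{align*}
for all $x\in\R^n$ and all $T$ with $|T^c|=s$.
\end{definition}

Part (2) below is a version of the stable recovery theorem of \cite{CL}. We include its short proof.

\begin{proposition}\label{basic}
(1) The property is equivalent to
\begin{align}\label{sap}
\|x_{[k]}\|_r^q\le D\|Ax\|_2^q+\beta k^{q/r-1}\sigma_{k+s}(x)_q^q\qquad\text{for all }x\in\R^n.
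\end{align}
(2) If it holds with $q\le1$ and $\beta<1$, then every solution $\hat x$ of (\ref{trunc}) with $|T^c|=s$ satisfies
\begin{align}\label{stable}
\|\hat x-x\|_q^q\le\frac{2+s/k}{1-\beta}\Big(2\sigma_k(x_T)_q^q+Dk^{1-q/r}(2\eta)^q\Big).
\end{align}
\end{proposition}

\begin{proof}
We always have $\|(x_T)_{[k]}\|_r\le\|x_{[k]}\|_r$ and $\sigma_k(x_T)_q\ge\sigma_{k+s}(x)_q$. Both are equalities when $T^c$ indexes the entries ranked $k+1,\ldots,k+s$. This proves (1).

For (2), put $v=\hat x-x$, $H=\|v_{[k]}\|_q^q$ and $S=\sigma_{k+s}(v)_q^q$. Let $K\subset T$ index $k$ largest entries of $x_T$. Minimality of $\hat x$ gives $\|v_{T\setminus K}\|_q^q\le\|v_K\|_q^q+2\sigma_k(x_T)_q^q$, and hence $S\le H+2\sigma_k(x_T)_q^q$. By (\ref{sap}) and H\"older's inequality, $H\le\beta S+Dk^{1-q/r}(2\eta)^q$. Solve these inequalities for $H$ and $S$, and use $\|v\|_q^q\le(1+s/k)H+S$.
\end{proof}

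A \emph{Gaussian matrix} has independent $\mathcal N(0,1/m)$ entries. Except in Theorem \ref{order}, $A$ is Gaussian and limits are taken along a sequence of dimensions with
\begin{align}\label{regime}
L:=\log(n/m)\to\infty,\qquad N:=\frac{m}{2L}\to\infty.
\end{align}
``With high probability'' means with probability tending to one.

\begin{theorem}\label{constants}
Let $0<q\le1$ and $q\le r\le2$. Suppose that $k/N\to u\in(0,\infty)$ and $s/N\to w\in[0,\infty)$, and put
\begin{align*}
D_*=\Big(\frac{e^w}{\lambda(u)}\Big)^{q/2},\qquad \beta_*=\kappa_q\,u^{1-q/2}D_*.
\end{align*}
Consider the $(n-s)$-truncated $(l_r,l_q)$-$l_2$ sparse approximation property of order $k$ with constants $Dk^{q/r-q/2}$ and $\beta$.
\begin{itemize}
\item[(1)] For fixed $D>D_*$ and $\beta>\beta_*$, it holds with high probability.
\item[(2)] For fixed $D<D_*$, with high probability it fails for every $\beta$.
\item[(3)] For fixed $\beta<\beta_*$, with high probability some vector in $\ker A$ violates it, so it fails for every $D$.
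\end{itemize}
\end{theorem}

Thus the two constants can be made optimal at the same time. For $\varrho\ge0$, let $u_*$ be the solution of the equation in (\ref{threshold}). It exists and is unique, because the left side increases from $0$ to $\infty$ and the right side is positive and decreasing. Put $C_*(q,\varrho)=2/u_*$.

\begin{theorem}\label{sharp}
Let $0<q\le1$, $k\to\infty$, $k/n\to0$, $s/k\to\varrho\in[0,\infty)$ and $m\sim Ck\log(n/k)$ with $C>0$.
\begin{itemize}
\item[(1)] If $C>C_*(q,\varrho)$, then with high probability $A$ has uniform $(k,s)$-recovery. Moreover, (\ref{stable}) holds with $r=2$ and with $D$ and $\beta<1$ depending only on $C,q,\varrho$.
\item[(2)] If $C<C_*(q,\varrho)$, then with high probability there are $T$ and $x$ with $|T^c|=s$ and $\|x_T\|_0\le k$ such that $x$ does not solve (\ref{trunc}) for $\eta=0$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
For $q=1$ and $\varrho=0$ the equation reads $u=\lambda(u)$. Hence $u_*=1/e$ and $C_*(1,0)=2e$, the constant of \cite{DT}. Other values are
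\[
C_*(1,1)\approx6.61,\qquad C_*(\tfrac12,0)\approx0.97,\qquad C_*(\tfrac12,1)\approx1.32.
\]
As $q\to0$ we have $C_*(q,0)\sim q/\Omega\approx1.76\,q$, where $\Omega e^\Omega=1$. As $\varrho\to\infty$ we have $C_*(q,\varrho)\sim\frac{2q}{2-q}\,\varrho/\log\varrho$.
\end{remark}

\begin{remark}\rm
Theorem \ref{sharp} tells us how accurate a support estimate must be for truncation to help. Take $q=1$ and signals of sparsity $k_0$. Let $T^c$ have $\gamma k_0$ elements, of which a fraction $\alpha$ lie in the support, so that $k=(1-\alpha\gamma)k_0$. The truncated threshold is below the basis pursuit threshold $2ek_0\log(n/k_0)$ exactly when
\[
u<\lambda(u)e^{-\gamma/e},\qquad u=(1-\alpha\gamma)/e.
\]
The critical accuracy $\alpha$ tends to $(e-1)/e^2\approx0.23$ as $\gamma\to0$, and it is about $0.21$ for $\gamma=1$. The restricted isometry analysis in \cite{FMSY} gives an improvement only for $\alpha>1/2$.
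\end{remark}

\subsection{Auxiliary Lemmas}

If $j/N\to\tau\in(0,\infty)$, then (\ref{regime}) gives
\begin{align}\label{entropy}
j=o(m),\qquad \log(n/j)\sim L,\qquad \log\binom nj=\Big(\frac\tau2+o(1)\Big)m.
\end{align}
A submatrix $A_S$ with $j$ columns satisfies the standard bound
\begin{align}\label{opnorm}
\PP\big(\|A_S\|_{2\to2}>1+\sqrt{j/m}+y\big)\le e^{-my^2/2}.
\end{align}
So for fixed $\tau$ and $j=\lceil\tau N\rceil$, with high probability all these submatrices have norm at most $2+\sqrt\tau$. Splitting a vector into blocks of $j$ entries in decreasing order of magnitude, we obtain
\begin{align}\label{upper}
\|Ax\|_2\le(2+\sqrt\tau)\Big(\|x_{[j]}\|_2+\frac{\|x\|_1}{\sqrt{\tau N}}\Big)\qquad\text{for all }x\in\R^n.
\end{align}

For a positive definite matrix $Q$, put
\[
\Delta(Q)=\tr(Q-\mathrm{Id})-\log\det Q.
\]
Put $\Delta(Q)=\infty$ if $Q$ is singular. The function $\Delta$ is nonnegative and convex, and its sublevel sets are compact subsets of the positive definite cone. Let $Q_I$ denote a principal submatrix, with $\Delta(Q_\emptyset)=0$. By the Hadamard--Fischer inequality, $I\mapsto\Delta(Q_I)$ is \emph{supermodular}: for $i\notin I$, the increment $\Delta(Q_{I\cup\{i\}})-\Delta(Q_I)$ is nondecreasing in $I$.

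The first two lemmas identify the Gram matrices that $A$ produces from disjointly supported sparse vectors. In both, $J$ and $\theta_1,\ldots,\theta_J>0$ are fixed, and $k_i/N\to\theta_i$.

\begin{lemma}\label{first}
Fix $\varepsilon>0$. With high probability the following holds for all unit vectors $z_1,\ldots,z_J$ with disjoint supports and $\|z_i\|_0\le k_i$. The Gram matrix $Q$ of $Az_1,\ldots,Az_J$ satisfies
\[
\Delta(Q_I)\le\sum_{i\in I}\theta_i+\varepsilon\qquad\text{for all }I\subset\{1,\ldots,J\}.
\]
\end{lemma}

\begin{proof}
There are finitely many $I$, so it suffices to treat the full set. Put $\Theta=\sum_i\theta_i$. For fixed $z_i$, the matrix $Q$ is the average of $m$ independent copies of $\xi\xi^{\mathsf T}$, where $\xi$ is standard normal in $\R^J$. The rate function in Cram\'er's theorem is $\Delta/2$, and therefore
\[
\PP\big(\Delta(Q)\ge\Theta+\varepsilon/2\big)\le\exp\big(-(\Theta/2+\varepsilon/4-o(1))m\big).
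\]
By (\ref{entropy}), there are at most $e^{(\Theta/2+o(1))m}$ choices of disjoint sets of sizes $k_i$. For each choice and fixed $\delta>0$, a product of $\delta$-nets of the $J$ unit spheres has $e^{o(m)}$ points. Hence with high probability $\Delta(Q)\le\Theta+\varepsilon/2$ at all net points.

By (\ref{upper}), passing to a nearest net point changes $Q$ by $O(\delta)$. A small enough neighborhood of the compact set $\{\Delta\le\Theta+\varepsilon/2\}$ lies in $\{\Delta\le\Theta+\varepsilon\}$. So it suffices to take $\delta$ small.
\end{proof}

\begin{lemma}\label{second}
Fix $\varepsilon>0$ and a positive definite $Q$ with $\Delta(Q_I)\le\sum_{i\in I}\theta_i$ for all $I$. With high probability there are disjoint sets $S_i$ with $|S_i|=k_i$ such that the Gram matrix of the vectors $k_i^{-1/2}A\mathbf 1_{S_i}$ is within $\varepsilon$ of $Q$.
\end{lemma}

\begin{proof}
\textbf{Step 1}. A change of measure.

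Take $p=\sum_ik_i$ slots, divided into classes of sizes $k_1,\ldots,k_J$. Give each slot its own pool of $M=\lfloor n/p\rfloor$ columns of $A$. A choice $\pi\in\{1,\ldots,M\}^p$ of one column from each pool defines an $m\times p$ matrix $A_\pi$. Let $U$ be the $p\times J$ matrix whose columns are the normalized indicators of the classes, and put
\[
\Sigma=\mathrm{Id}+U(Q-\mathrm{Id})U^{\mathsf T}.
\]
Let $\mathbb Q$ be the law of an $m\times p$ matrix $Y$ with independent $\mathcal N(0,\Sigma/m)$ rows. For a set $B$ of slots, let $f_B(Y)$ be the density of the columns in $B$ under $\mathbb Q$, relative to the law of a Gaussian matrix. Write $f$ for the density of all the columns.

\textbf{Step 2}. Bounds for all marginal densities.

The quantity $\Delta(\Sigma_B)$ depends only on the numbers $b_i$ of slots that $B$ takes from the classes. By supermodularity it is a convex sequence in each $b_i$. Hence $\Delta(\Sigma_B)-\sum_i\theta_ib_i/k_i$ attains its maximum when $B$ is a union of classes. If these classes form the set $I$, then $\Delta(\Sigma_B)=\Delta(Q_I)$, so the maximum is at most zero. Consequently, uniformly in $B$,
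\[
\E_{\mathbb Q}\log f_B=\frac m2\Delta(\Sigma_B)\le\frac m2\sum_i\frac{\theta_ib_i}{k_i}=|B|\log M+o(m).
\]
The matrix $\Sigma_B-\mathrm{Id}$ has rank at most $J$ and norm at most $\|Q-\mathrm{Id}\|_{2\to2}$. So under $\mathbb Q$, the centered variable $\log f_B-\E_{\mathbb Q}\log f_B$ is a linear combination of at most $J$ centered $\chi_m^2$ variables, with bounded coefficients. For fixed $\delta>0$ it exceeds $\delta m/2$ with probability at most $e^{-cm}$, where $c>0$ does not depend on $B$. There are only $2^p=e^{o(m)}$ sets $B$.

Let $\mathcal G=\{G\in\R^{m\times J}:G^{\mathsf T}G=Q\}$, and measure distances in the Frobenius norm. Since $U^{\mathsf T}\Sigma U=Q$, the law of large numbers gives $\dist(YU,\mathcal G)\to0$ under $\mathbb Q$. Thus the event
\[
E=\big\{\dist(YU,\mathcal G)\le\varepsilon,\ \ f_B(Y)\le M^{|B|}e^{\delta m}\text{ for all }B\big\}
\]
satisfies $\mathbb Q(E)\to1$.

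\textbf{Step 3}. The second moment.

Put $Z=M^{-p}\sum_\pi(f\mathbf 1_E)(A_\pi)$, so that $\E Z=\mathbb Q(E)$. If $\pi$ and $\pi'$ agree exactly on $B$, then $\E[f(A_{\pi'})\mid A_\pi]=f_B(A_\pi)$. Therefore
\[
\E\big[(f\mathbf 1_E)(A_\pi)\,(f\mathbf 1_E)(A_{\pi'})\big]\le\E_{\mathbb Q}[\mathbf 1_Ef_B]\le M^{|B|}e^{\delta m}.
\]
Such pairs form a fraction at most $M^{-|B|}$ of all pairs, so $\E Z^2\le2^pe^{\delta m}$. By the Cauchy--Schwarz inequality, $\PP(Z>0)\ge e^{-2\delta m}$ for large $m$.

\textbf{Step 4}. Concentration.

The function $F(A)=\min_\pi\dist(A_\pi U,\mathcal G)$ is $1$-Lipschitz in the Frobenius norm. It therefore deviates from its median by more than $\varepsilon$ with probability at most $2e^{-m\varepsilon^2/2}$. Step 3 gives $\PP(F\le\varepsilon)\ge e^{-2\delta m}$. Taking $\delta<\varepsilon^2/4$, we see that the median is eventually at most $2\varepsilon$. So $F\le3\varepsilon$ with high probability. Since $\varepsilon$ is arbitrary, the lemma follows.
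\end{proof}

The next lemma is a form of the quotient property; see \cite{Wo,SY} for earlier versions.

\begin{lemma}\label{quotient}
Let $0<q\le1$. There is a constant $C_q$ such that, with high probability, every $y\in\R^m$ equals $Az$ for some $z$ with
$\|z\|_2+N^{1/2-1/q}\|z\|_q\le C_q\|y\|_2$.
\end{lemma}

\begin{proof}
We use the $l_1$ quotient property of Gaussian matrices \cite[Section 11.3]{FR}: for $n\ge2m$, with probability at least $1-e^{-cm}$, every $y$ equals $Az$ for some $z$ with $\|z\|_1\le C\sqrt{m/\log(en/m)}\,\|y\|_2$. Here $c$ and $C$ are absolute constants.

With high probability all columns of $A$ have norm at most $3$. Draw $j$ independent signed columns with probabilities $|z_i|/\|z\|_1$, average them, and multiply by $\|z\|_1$ (Maurey's argument). The mean squared distance of the result from $y$ is at most $9\|z\|_1^2/j$. So for some $j=O(N)$ there is a $j$-sparse $z'$ with $\|y-Az'\|_2\le\|y\|_2/2$.

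Lemma \ref{first} with $J=1$ gives $\|z'\|_2\le C'\|y\|_2$, and $\|z'\|_q\le j^{1/q-1/2}\|z'\|_2$. Repeat with the residual $y-Az'$ and sum the geometric series.
\end{proof}

The last lemma is deterministic. It bounds how much one block can shorten a vector, and it is the source of the constant $\kappa_q$.

\begin{lemma}\label{onestep}
Let $0<q\le1$, $R,a,d',d''\ge0$, $\gamma\in\R$ and $\nu>0$. If $\gamma^2+\psi(\nu)\le d'+d''$, then
\[
\big((R+a\gamma)^2+a^2\nu\big)^{q/2}\ge e^{-qd'/2}R^q-\kappa_q\,a^q(d'')^{1-q/2}.
\]
\end{lemma}

\begin{proof}
We may assume $R,a>0$. For $0\le t\le1$, define
\[
F(t)=(R+ta\gamma)^2+a^2t\big(1+t(\nu-1)\big),\qquad
\omega(t)=\Big(\gamma^2+\frac{t(\nu-1)^2}{1+t(\nu-1)}\Big)^{1/2}.
\]
Then $F>0$, $F(0)=R^2$, $F(1)=(R+a\gamma)^2+a^2\nu$ and $\int_0^1\omega^2=\gamma^2+\psi(\nu)$. By the Cauchy--Schwarz inequality,
\[
F'=a^2+2a\big(\gamma(R+ta\gamma)+at(\nu-1)\big)\ge a^2-2a\omega\sqrt F.
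\]
This has two consequences. First, $F'\ge-\omega^2F$. Second, with $\xi=a/\sqrt F$,
\[
-(F^{q/2})'\le\frac q2\,a^q\xi^{1-q}(2\omega-\xi)\le\kappa_q\,a^q\omega^{2-q}.
\]
Choose $t_0$ with $\int_0^{t_0}\omega^2\le d'$ and $\int_{t_0}^1\omega^2\le d''$. Integrate the first inequality on $[0,t_0]$ and the second on $[t_0,1]$. H\"older's inequality gives $\int_{t_0}^1\omega^{2-q}\le(d'')^{1-q/2}$, which completes the proof.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{constants}]
We use the form (\ref{sap}). Steps 1--3 prove (1), for which it suffices to take $r=2$ by H\"older's inequality. Steps 4--6 prove (2) and (3).

\textbf{Step 1}. Decomposition into blocks.

Fix $\theta,\varepsilon>0$ and a large integer $J$, to be chosen in Step 3. Put $h=\lceil\theta N\rceil$. Given $x$, list its entries in decreasing order of magnitude. Let $B_0$ index the first $k$ entries and $B_1$ the next $s+h$. Let $B_2,\ldots,B_J$ index the following groups of $h$ entries, and let $x'$ be the remaining part of $x$.

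Write $x_{B_i}=a_iz_i$, where $a_i=\|x_{B_i}\|_2$ and $z_i$ is a unit vector supported in $B_i$. Note that $a_2\ge\cdots\ge a_J$. Put
\[
g_i=Az_i,\qquad y_i=\sum_{j=0}^ia_jg_j,\qquad
d_i=\|g_i\|_2^2-1-\log\dist\big(g_i,\operatorname{span}(g_0,\ldots,g_{i-1})\big)^2.
\]
Each $d_i$ is nonnegative, and $d_0+\cdots+d_i$ is $\Delta$ of the Gram matrix of $g_0,\ldots,g_i$. Put $W=u+w+2\theta$. Lemma \ref{first}, with slack $\theta$, shows that with high probability, for all $x$,
\begin{align}\label{budget}
d_0\le u+\theta,\qquad d_0+\cdots+d_i\le W+(i-1)\theta\quad(1\le i\le J).
\end{align}

\textbf{Step 2}. A lower bound for $\|y_J\|_2$.

For $i\ge1$, write $d_i=d_i'+d_i''$ with $d_i',d_i''\ge0$, where
\[
d_1'+\cdots+d_i'=\min\{d_1+\cdots+d_i,\ W-d_0\}.
\]
By (\ref{budget}), $d_1''=0$ and $d_2''+\cdots+d_i''\le(i-1)\theta$.

Let $\gamma_i$ be the component of $g_i$ along $y_{i-1}$, taken to be zero if $y_{i-1}=0$. Put $\nu_i=\|g_i\|_2^2-\gamma_i^2$. Since $y_{i-1}$ lies in the span of $g_0,\ldots,g_{i-1}$, we have $\gamma_i^2+\psi(\nu_i)\le d_i$. Also,
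\[
\|y_i\|_2^2=(\|y_{i-1}\|_2+a_i\gamma_i)^2+a_i^2\nu_i.
\]
Applying Lemma \ref{onestep} for $i=1,\ldots,J$ gives
\begin{align}\label{chain}
\|y_J\|_2^q\ge\big(e^{d_0-W}\|y_0\|_2^2\big)^{q/2}-\kappa_q\sum_{i=2}^Ja_i^q(d_i'')^{1-q/2}.
\end{align}

To bound the first term, put $\nu_0=\|g_0\|_2^2$. Then $\psi(\nu_0)=d_0\le u+\theta$, so $\nu_0\ge\lambda(u+\theta)$. The identity $ye^{\psi(y)}=e^{y-1}$ yields
\begin{align}\label{head}
e^{d_0-W}\|y_0\|_2^2=a_0^2e^{\nu_0-1-W}\ge a_0^2\,\lambda(u+\theta)\,e^{-w-\theta}.
\end{align}

For the second term, concavity gives $\sum_{j=2}^i(d_j'')^{1-q/2}\le(i-1)\theta^{1-q/2}$ for every $i$. Moreover, for $i\ge2$ the number $h^{1-q/2}a_i^q$ is at most the sum of the $q$-th powers of the $h$ magnitudes just before $B_i$. Put $\Gamma=N^{q/2-1}\sigma_{k+s}(x)_q^q$. Since $a_2\ge\cdots\ge a_J$, summation by parts gives
\begin{align}\label{middle}
\sum_{i=2}^Ja_i^q(d_i'')^{1-q/2}\le\theta^{1-q/2}\sum_{i=2}^Ja_i^q\le\Gamma-N^{q/2-1}\|x'\|_q^q.
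\end{align}

\textbf{Step 3}. The remainder $x'$.

At least $Jh$ of the entries counted in $\Gamma$ precede those of $x'$. Hence $\sqrt N\|x'\|_\infty\le(\Gamma/(J\theta))^{1/q}$. For fixed $\tau$, (\ref{upper}) gives
\[
\|Ax'\|_2\le(2+\sqrt\tau)\sqrt{\tau+1}\Big(\frac\Gamma{J\theta}\Big)^{1/q}+\Big(1+\frac2{\sqrt\tau}\Big)\frac{\|x'\|_1}{\sqrt N}.
\]
If $q<1$, then $\|x'\|_1/\sqrt N\le(J\theta)^{1-1/q}\Gamma^{1/q}$. If $q=1$, then $\|x'\|_1/\sqrt N\le\Gamma$ and $\kappa_1=1$. In both cases, choosing first $\tau$ and then $J$ large gives
\begin{align}\label{far}
\|Ax'\|_2^q\le\kappa_qN^{q/2-1}\|x'\|_q^q+\varepsilon\Gamma.
\end{align}
Now $\|y_J\|_2^q\le\|Ax\|_2^q+\|Ax'\|_2^q$. Combining (\ref{chain})--(\ref{far}), we obtain
\[
\big(\lambda(u+\theta)e^{-w-\theta}\big)^{q/2}\|x_{[k]}\|_2^q\le\|Ax\|_2^q+(\kappa_q+\varepsilon)N^{q/2-1}\sigma_{k+s}(x)_q^q
\]
for all $x$. Since $N^{q/2-1}\sim u^{1-q/2}k^{q/2-1}$, small $\theta$ and $\varepsilon$ prove (1).

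\textbf{Step 4}. A greedy move.

We construct a vector in finitely many stages. Each stage uses its own fixed fraction of the columns. Lemmas \ref{second} and \ref{quotient} apply to such a fraction, because $\log(cn/m)\sim L$ for fixed $c>0$. In the rest of the proof, $o(1)$ terms tend to zero in probability.

Let $y\ne0$ be determined by earlier stages, and let $h/N\to\theta>0$. From the fresh columns choose the set $S$ of $h$ columns with the smallest inner products with $y$. Put $g=h^{-1/2}A\mathbf 1_S$. The mean of the $h$ largest of $cn$ independent standard normal variables is $(1+o(1))\sqrt{2\log(n/h)}$. So the component of $g$ along $y$ is $-\sqrt\theta+o(1)$. The orthogonal components of the columns are independent of the selection, so the orthogonal component of $g$ has norm $1+o(1)$.

For $\alpha>0$, add the block $\alpha\sqrt\theta\,\|y\|_2h^{-1/2}\mathbf 1_S$ to the vector under construction. This multiplies $\|y\|_2^2$ by $\zeta+o(1)$, where
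\[
\zeta=(1-\alpha\theta)^2+\alpha^2\theta.
\]
The value of $N^{q/2-1}\|\cdot\|_q^q$ on the new block is $(\theta+o(1))\alpha^q\|y\|_2^q$.

\textbf{Step 5}. Optimality of $D_*$.

Lemma \ref{second}, with $J=1$ and $Q=\lambda(u)$, gives a set $K$ of size $k$ with $\|k^{-1/2}A\mathbf 1_K\|_2^2=\lambda(u)+o(1)$. Start from $k^{-1/2}\mathbf 1_K$. If $w>0$, make $J$ greedy moves with $\alpha=1$, $h=\lfloor s/J\rfloor$ and $\theta=w/J$. We have $(1-\theta+\theta^2)^J\to e^{-w}$ as $J\to\infty$. So for every $\varepsilon>0$, with high probability we obtain a $(k+s)$-sparse vector $\bar x$ with
\begin{align}\label{xbar}
\bar x_K=k^{-1/2}\mathbf 1_K,\qquad \|A\bar x\|_2^q\le D_*^{-1}+\varepsilon.
\end{align}
Here $\|\bar x_{[k]}\|_r^q\ge k^{q/r-q/2}$ and $\sigma_{k+s}(\bar x)_q=0$. The property therefore forces $1\le D(D_*^{-1}+\varepsilon)$, which proves (2).

\textbf{Step 6}. Optimality of $\beta_*$.

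Continue from $\bar x$ with greedy moves, using a fixed $\alpha\in(0,2)$ and a small $\theta$ for which $\zeta<1$. After any fixed number of moves, the total value of $N^{q/2-1}\|\cdot\|_q^q$ on the new blocks is at most
\[
\Big(\frac{\theta\alpha^q}{1-\zeta^{q/2}}+o(1)\Big)\|A\bar x\|_2^q.
\]
As $\theta\to0$, the fraction tends to $2/(q\alpha^{1-q}(2-\alpha))$. By (\ref{notation}), it can be made arbitrarily close to $1/\kappa_q$.

After sufficiently many moves the residual is as small as we wish. Cancel it exactly by applying Lemma \ref{quotient} to fresh columns. For every $\varepsilon>0$, with high probability this produces $x\in\ker A$ with
\[
x_K=k^{-1/2}\mathbf 1_K,\qquad N^{q/2-1}\sigma_{k+s}(x)_q^q\le(\kappa_qD_*)^{-1}+\varepsilon.
\]
For this vector the property requires
\[
1\le\beta\big(u^{q/2-1}+o(1)\big)\big((\kappa_qD_*)^{-1}+\varepsilon\big).
\]
This is false if $\beta<\beta_*$ and $\varepsilon$ is small, which proves (3).
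\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We have $L\sim\log(n/k)$ and $N\sim Ck/2$. So (\ref{regime}) holds, with $u=2/C$ and $w=\varrho u$. The number $\beta_*$ increases strictly with $u$ and equals $1$ at $u_*$.

If $C>C_*$, then $\beta_*<1$. Part (1) follows from Theorem \ref{constants}(1) and Proposition \ref{basic}.

If $C<C_*$, apply Theorem \ref{constants}(3) with $r=q$ and $\beta=1$. It gives $v\in\ker A$ with $\|v_{[k]}\|_q>\sigma_{k+s}(v)_q$. Let $T^c$ index the entries of $v$ ranked $k+1,\ldots,k+s$, and take any $x$ with $x_T=v_{[k]}$. Then $x-v$ is feasible and $\|(x-v)_T\|_q<\|x_T\|_q$.
\end{proof}

\section{The Null Space and the Restricted Isometry Property}\label{s3}

In this section we first determine the smallest value of $\|Ax\|_2$ when the sorted magnitudes of $x$ are prescribed. We then turn to arbitrary matrices and to the restricted isometry property.

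\subsection{The Limit Shape of the Gaussian Null Space}

A \emph{profile} is a nonincreasing function $v:(0,\infty)\to[0,\infty)$ with
\[
\|v\|:=\|v\|_{L^1}+\|v\|_{L^2}<\infty.
\]
For $x\in\R^n$, let $x_1^*\ge x_2^*\ge\cdots$ be its sorted magnitudes, followed by zeros. The profile of $x$ is
\[
x^\sharp(t)=\sqrt N\,x^*_{\lceil tN\rceil},\qquad\text{so that}\qquad \|x^\sharp\|=\|x\|_1/\sqrt N+\|x\|_2.
\]
Put $e(x)=\min_P\|APx\|_2$, where $P$ ranges over the signed permutation matrices. Define
\begin{align}\label{formula}
\Phi(v,\mu)=\int_0^\infty\Big(\frac{v(t)^2}{1+\int_t^\infty v^2/\mu}-\mu(t)\Big)dt,\qquad
\mathcal E(v)=\sup_\mu\Phi(v,\mu).
\end{align}
The supremum is over positive, nonincreasing, integrable functions $\mu$. We also use $\Phi$ when $v$ and $\mu$ both vanish beyond some point, with the convention $0/0=0$.

\begin{theorem}\label{shape}
Assume (\ref{regime}), and let $v$ be a profile.
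\begin{itemize}
\item[(1)] If $x\in\R^n$ is deterministic and $\|x^\sharp-v\|\to0$, then $e(x)^2\to\mathcal E(v)$ in probability.
\item[(2)] If $\mathcal E(v)=0$, then $\inf_{x\in\ker A}\|x^\sharp-v\|\to0$ in probability. If $\mathcal E(v)>0$, then this infimum is at least $\frac14\sqrt{\mathcal E(v)}$ with high probability.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1}. Reduction to a finite convex program.

By (\ref{upper}) with $\tau=1$, with high probability
\begin{align}\label{lip}
|e(x)-e(\tilde x)|\le3\|x^\sharp-\tilde x^\sharp\|\qquad\text{for all }x,\tilde x.
\end{align}
Call $v$ a \emph{step profile} with mesh $\theta$ if it equals $a_i/\sqrt\theta$ on $((i-1)\theta,i\theta]$ for $1\le i\le J$, and vanishes afterwards. Such a $v$ is the limit of the profiles of vectors made of $J$ constant blocks of length $\lceil\theta N\rceil$ and norms $a_i$. Lemmas \ref{first} and \ref{second}, the compactness of the sublevel sets of $\Delta$, and (\ref{lip}) show that $e(x)^2$ converges to
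\begin{align}\label{primal}
V(v)=\min\big\{a^{\mathsf T}Qa:\ Q\succ0,\ \Delta(Q_I)\le\theta|I|\text{ for all }I\big\}.
\end{align}
Being the limit of $e(x)^2$, the value $V(v)$ does not depend on the choice of $\theta$ and $J$. By (\ref{lip}), $\sqrt V$ is $3$-Lipschitz. Step profiles are dense, so $V$ extends continuously to all profiles, and $e(x)^2\to V(v)$ in general. It remains to prove that $V=\mathcal E$.

\textbf{Step 2}. Duality.

The matrix $Q=\mathrm{Id}$ is strictly feasible in (\ref{primal}). Hence
\[
V(v)=\max_{y_I\ge0}\ \inf_{Q\succ0}\Big(a^{\mathsf T}Qa+\sum_Iy_I\big(\Delta(Q_I)-\theta|I|\big)\Big).
\]
Given $(y_I)$, put $\mu_i=\sum_{I\ni i}y_I$. Relabel the indices so that $\mu_1\ge\cdots\ge\mu_J$; this permutes the $a_i$. Let $d_i=\Delta(Q_{\{1,\ldots,i\}})-\Delta(Q_{\{1,\ldots,i-1\}})$. Supermodularity gives $\Delta(Q_I)\le\sum_{i\in I}d_i$, and so
\[
\sum_Iy_I\Delta(Q_I)\le\sum_i\mu_id_i.
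\]
Equality holds for the multipliers $y_{\{1,\ldots,i\}}=\mu_i-\mu_{i+1}$, with $\mu_{J+1}=0$, which have the same $\mu_i$. Therefore $V(v)$ is the supremum of $G-\theta\sum_i\mu_i$ over all orderings of the $a_i$ and all $\mu_1\ge\cdots\ge\mu_J\ge0$, where
\[
G=\inf_{Q\succ0}\Big(a^{\mathsf T}Qa+\sum_i\mu_id_i\Big).
\]
Since $d_i\ge0$, adding a small constant to all $\mu_i$ shows that we may assume $\mu_J>0$.

Write $Q=CC^{\mathsf T}$ with $C$ lower triangular. Then $d_i=\sum_{j<i}C_{ij}^2+\psi(C_{ii}^2)$, and the expression defining $G$ splits over the columns of $C$:
\[
\sum_j\Big[\Big(\sum_{i\ge j}a_iC_{ij}\Big)^2+\sum_{i>j}\mu_iC_{ij}^2+\mu_j\psi(C_{jj}^2)\Big].
\]
Put $Z_j=1+\sum_{i\ge j}a_i^2/\mu_i$. Minimizing the $j$-th bracket over the entries below the diagonal leaves $a_j^2C_{jj}^2/Z_{j+1}+\mu_j\psi(C_{jj}^2)$. Minimizing over $C_{jj}$ then gives
\begin{align}\label{G}
G=\sum_j\mu_j\log\frac{Z_j}{Z_{j+1}}.
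\end{align}

\textbf{Step 3}. The best ordering.

Differentiating (\ref{G}), we find
\[
\frac{\partial G}{\partial(a_j^2)}=\frac1{Z_1}-\sum_{i<j}\Big(\frac{\mu_i}{\mu_j}-1\Big)\Big(\frac1{Z_{i+1}}-\frac1{Z_i}\Big).
\]
This is nonincreasing in $j$ at every point. Moving part of $a_j^2$ to an earlier index therefore cannot decrease $G$, and the ordering $a_1\ge\cdots\ge a_J$ is optimal.

Let $\mu(t)$ be the step function with values $\mu_i$. The $j$-th term of (\ref{G}) is the integral of the fraction in (\ref{formula}) over the $j$-th mesh interval. We conclude that, for a step profile $v$,
\begin{align}\label{stepformula}
V(v)=\sup_\mu\Phi(v,\mu),
\end{align}
where $\mu$ ranges over nonincreasing step functions with mesh $\theta$ that are positive on $(0,J\theta]$ and zero afterwards.

\textbf{Step 4}. General profiles.

Let $\mu$ be admissible in (\ref{formula}), and let $\tilde v\le v$ be a step profile supported in $(0,\tau]$, where $\tau=J\theta$. Apply (\ref{stepformula}) to the averages of $\mu$ over finer and finer meshes of $(0,\tau]$. Dominated convergence gives $\Phi(\tilde v,\mu\mathbf 1_{(0,\tau]})\le V(\tilde v)$. Hence
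\[
\Phi(v,\mu)\le V(\tilde v)+\int_0^\infty(v^2-\tilde v^2).
\]
Letting $\tilde v\to v$ proves that $\mathcal E(v)\le V(v)$.

Conversely, let $\tilde v$ be the step profile on $(0,\tau]$ whose square has the same integral as $v^2$ over each mesh interval. For $\mu$ as in (\ref{stepformula}), formula (\ref{G}) shows that $\Phi(v\mathbf 1_{(0,\tau]},\mu)=\Phi(\tilde v,\mu)$. For $c>0$, test (\ref{formula}) with $\mu(t)+c(v(t)+e^{-t})$. On $(0,\tau]$ the denominator increases by at most $c^{-1}\int_\tau^\infty v$. Taking the supremum over $\mu$, we get
\[
\mathcal E(v)\ge V(\tilde v)-c^{-1}\|v\|_{L^2}^2\int_\tau^\infty v-c\big(\|v\|_{L^1}+1\big).
\]
Let the mesh tend to zero, then let $\tau\to\infty$, and finally let $c\to0$. This gives $\mathcal E(v)\ge V(v)$ and proves (1).

\textbf{Step 5}. Null vectors.

Choose deterministic $x$ with $x^\sharp\to v$, which is possible because $n/N\to\infty$. Suppose that $\mathcal E(v)=0$. Then some signed permutation $P$ satisfies $\|APx\|_2\to0$ in probability. Lemma \ref{quotient} with $q=1$ gives $z$ with $Az=APx$ and $\|z^\sharp\|\to0$. The vector $Px-z$ lies in $\ker A$. Its profile tends to $v$, since sorting magnitudes is a contraction in $l_1$ and in $l_2$.

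If $\mathcal E(v)>0$, the claim follows from (1) and (\ref{lip}), because $e$ vanishes on $\ker A$.
\end{proof}

\subsection{Arbitrary Matrices and the Restricted Isometry Property}

The restricted isometry constant $\delta_j$ is the least $\delta$ with $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $j$-sparse $x$.

\begin{remark}\rm
Suppose that $j/N\to\tau>0$. Lemmas \ref{first} and \ref{second} with $J=1$ show that the minimum and maximum of $\|Ax\|_2^2$ over $j$-sparse unit vectors converge to the two roots of $\psi=\tau$. Thus $\delta_j$ converges to the positive solution of $\psi(1+\delta)=\tau$. For upper bounds on Gaussian restricted isometry constants see \cite{BCT,BT}, and for asymptotics with small minors see \cite{CJL}.

It follows that, for fixed $t$ and $m\sim C(k+s)\log(n/(k+s))$, the condition $\delta_{t(k+s)}<\sqrt{(t-1)/t}$ of \cite{CL} can hold for $A$ with high probability only if
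\[
C\ge\min_{0<\delta<1}\frac2{(1-\delta^2)\,\psi(1+\delta)}\approx23.1.
\]
For $s=k$ this is about $46k\log(n/k)$ measurements, while the true threshold is about $6.61k\log(n/k)$.
\end{remark}

When $s$ is much larger than $k$, the gap is unbounded. The next theorem is nonasymptotic, and it shows that Gaussian matrices have the optimal order for all $k$, $s$ and $q$. For $s=0$ it reduces to the results of \cite{CS,FPRU}, whose arguments we adapt.

\begin{theorem}\label{order}
There are absolute constants $c,C>0$ with the following property. Let $0<q\le1$, $k\ge1$, $s\ge0$ and $2\le p:=k+s\le n$. Put
\[
m_0=p\Big(1+\frac{q\log(en/p)}{\log(1+p/k)}\Big).
\]
\begin{itemize}
\item[(1)] Every real $m\times n$ matrix with uniform $(k,s)$-recovery has $m\ge cm_0$.
\item[(2)] If $m\ge Cm_0$, then with probability at least $1-2e^{-m}$ a Gaussian matrix satisfies (\ref{sap}) with $r=2$, $\beta=1/2$ and $D=C(1+p/k)^{1/3}$.
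\end{itemize}
\end{theorem}

\begin{proof}
(1) As in the proof of Theorem \ref{sharp}, every nonzero $v\in\ker A$ satisfies $\|v_{[k]}\|_q<\sigma_p(v)_q$. Hence no such $v$ is $p$-sparse, so $m\ge p$. Also $\|v\|_q^q\le(1+p/k)\sigma_p(v)_q^q$.

On the range of $A$, define $|y|=\min\{\|z\|_q^q:Az=y\}$. This function is subadditive and homogeneous of degree $q$. If $x$ is $p$-sparse and $Az=Ax$, then $\sigma_p(x-z)_q\le\|z\|_q$. It follows that
\[
\|x\|_q^q\le(2+p/k)\,|Ax|.
\]
Put $j=\lfloor p/2\rfloor$. There are at least $(n/(4j))^{j/2}$ subsets $S$ of size $j$ whose pairwise intersections have size less than $j/2$ \cite[Lemma 10.12]{FR}. The points $A\mathbf 1_S$ satisfy $|A\mathbf 1_S|\le j$, and their mutual distances exceed $j/(2+p/k)$. Comparing the volumes of balls in the range of $A$ gives
\[
\Big(\frac n{4j}\Big)^{j/2}\le(5+2p/k)^{m/q}.
\]
Take logarithms and combine with $m\ge p$.

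(2) Let $C_1$ be a large absolute integer, and put
\[
h=C_1p,\qquad j=\min\{n,p+h\},\qquad \ell=\log(1+p/k),\qquad X=\frac jm\log\frac{en}p.
\]
Then $\binom nj\le e^{Xm}$. If $C\ge6(C_1+1)$, we also have $j\le m/2$ and $qX\le\ell/6$.

For $|S|=j$, the least singular value of $A_S$ is at most $y$ with probability at most $(eym/(m-j+1))^{m-j+1}$ \cite[Proposition A.3]{HMT}. This is at most $(2ey)^{m/2}$ when $2ey\le1$. Together with (\ref{opnorm}), a union bound shows that with probability at least $1-2e^{-m}$, all singular values of all these submatrices lie in $[\frac12e^{-2X-3},\,4e^X]$.

Split $x-x_{[j]}$ into blocks of $h$ entries in decreasing order of magnitude. Bound the $l_2$ norm of each block by $h^{1/2-1/q}$ times the $l_q$ norm of the $h$ entries before it. This gives
\[
\tfrac12e^{-2X-3}\|x_{[k]}\|_2\le\|Ax\|_2+4e^Xh^{1/2-1/q}\sigma_p(x)_q.
\]
Take $q$-th powers, and note that $k/h\le2e^{-\ell}/C_1$. We obtain (\ref{sap}) with $r=2$ and
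\[
D\le2e^3e^{\ell/3},\qquad
\beta\le8e^3e^{3qX}(k/h)^{1/2}\le8e^3\sqrt{2/C_1}.
\]
A large $C_1$ makes $\beta\le1/2$.
\end{proof}

\begin{remark}\rm
Suppose that $k=n^a$ and $s=n^b$ with $0\le a<b<1$. Theorem \ref{order} gives the truncated sparse approximation property with $O(s)$ measurements. A restricted isometry constant $\delta_{k+s}$ bounded away from $1$ requires on the order of $s\log n$ measurements \cite[Chapter 10]{FR}.
\end{remark}

\section{Conclusions and Discussion}\label{s4}

For Gaussian measurements and sublinear sparsity, we have found both optimal constants in the truncated sparse approximation property (Theorem \ref{constants}). They give the sharp threshold for uniform recovery by truncated $l_q$ minimization, including ordinary $l_q$ minimization (Theorem \ref{sharp}). The same two lemmas on Gram matrices describe all limiting profiles of the null space (Theorem \ref{shape}). Over all matrices, the optimal order of the number of measurements is given by Theorem \ref{order}.

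The exact threshold requires $k=o(n)$ and $s=O(k)$. For larger $s$ we have proved only the order. When $k$ is proportional to $n$, the nets in Lemma \ref{first} and the subsets in Lemma \ref{second} are no longer subexponential in number, and our argument does not give the constant. For $q<1$ the results concern global minimizers, and they do not provide an algorithm. The exact constants under the Dantzig selector constraint, and for the low-rank models of \cite{CL}, are not addressed here.

\end{document}
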